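# Cross-Cluster Weighted Forests on Small k-Means Clusters: Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross-Cluster Weighted Forest (CCWF) clusters the training covariates, fits Breiman's Random Forest to each cluster, and combines the forests by nonnegative ridge stacking on the same data. It is reported to work best with many small clusters. Its existing theory, however, concerns a surrogate with known clusters, outcome-independent splits and no learned weights. We analyze all three layers together, with a fixed number $S$ of covariates, fixed forest hyperparameters, and a number of clusters proportional to the sample size $n$. The partition may be any k-means solution that is stable under a simple local move, including the global optimum. The outcome must have a conditional density bounded below on $[-1,1]$, as it does under Gaussian noise.

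For any bounded covariate density and any such outcome with finite variance, we prove that CCWF with a suitable penalty is consistent, whatever the regression function. For a density bounded above and below on the unit cube, a bounded regression function and sub-Gaussian noise, we prove an oracle inequality. It gives the exact minimax order $n^{-2/3}(\log n)^{2(S-1)/3}$ for functions with bounded mixed derivatives. It also gives the minimax order, up to logarithms, for sums of $q$-variable functions of any Hölder smoothness $\beta\le q$. A validation sample selects the penalty adaptively.

## 1 Introduction

When training data are heterogeneous, one can merge them and fit one learner, or divide them and ensemble several learners (Patil and Parmigiani, 2018). Ramchandran, Mukherjee and Parmigiani (2021) proposed CCWF, which divides the data by k-means, and reported gains of 30–40% over a merged Random Forest (RF). Their experiments contain three surprises:

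- Accuracy improves far beyond the true number of clusters, until each forest sees only 35–40 observations.
- Estimated clusters work better than true ones.
- The same forests perform very poorly when averaged with equal weights.

Their theory, like that of Ramchandran and Mukherjee (2021), uses centered forests on known uniform clusters and sends each test point to the forest of its own cluster. The algorithm does something different. It gives each forest one weight, which does not depend on the test point. With small clusters, nearly every forest contributing to a prediction is extrapolating. It is therefore unclear whether CCWF is even consistent.

Standard RF theory does not settle this. Consistency results for CART splits typically assume additivity or a condition on impurity decrease (Scornet et al., 2015; Chi et al., 2022). With the bootstrap and a fixed node size, RF is inconsistent already for one covariate (Chetverikov et al., 2026). Minimax Hölder rates are known for Mondrian forests, whose splits ignore the data (Mourtada et al., 2020; Cattaneo et al., 2023).

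We show that CCWF has strong guarantees in the regime the experiments favor, where the average cluster size stays bounded. We fix the dimension and forest hyperparameters and use a locally stable k-means partition. Under the covariate and noise conditions of Section 3, a suitably penalized CCWF is consistent for every regression function. On the unit cube it attains minimax rates, including one whose exponent does not depend on the dimension. The proofs retain the bootstrap, the CART criterion, the sign constraint on the weights and the reuse of the training sample.

The mechanism is that a forest fitted to a small cluster is a step function on the whole covariate space, with steps located at that cluster. Clustering spreads these steps throughout the support, and outcome noise gives them both signs. Stacking then assembles the regression function from them.

The closest earlier results concern penalized regression on products of step functions. Rates of $n^{-2/3}$, up to logarithms, are known for the highly adaptive lasso (Benkeser and van der Laan, 2016; Fang et al., 2021) and highly adaptive ridge (Schuler et al., 2024). They are also known for ridge regression on the cells of randomly grown trees (McCartan and Huang, 2026; Mahler, 2026). Those methods build their features without the outcomes and give each feature a signed coefficient. CCWF has one nonnegative coefficient per forest. Its forests depend on the outcomes used for stacking, and k-means makes them dependent on one another. The minimax rates themselves are classical (Stone, 1982; Lin, 2000). Our contribution is to prove that CCWF attains them.

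Section 2 specifies the algorithm, and Section 3 states the main results. Section 4 shows what fails when an ingredient is removed. The proofs are in Appendix A.

## 2 Algorithm Overview

**Algorithm 1 (CCWF; Ramchandran et al., 2021).**

1. Partition the observations into $k$ clusters using their covariates.
2. Fit a Random Forest $\hat Y_b$ to each cluster $b$.
3. Writing $F_w=\sum_{b=1}^k w_b\hat Y_b$, compute
$$\hat w=\arg\min_{w\ge0}\ \sum_{i=1}^n\{Y_i-F_w(\mathbf x_i)\}^2+\lambda|w|^2 .$$
4. Return $\hat Y_{\rm CCWF}=F_{\hat w}$.

Each forest averages $M$ independently randomized trees, grown on bootstrap samples of its cluster. A node is split if it holds more than $s$ observations, counted with multiplicity, that are not all copies of one point. The tree draws `mtry` coordinates uniformly without replacement. Among midpoints of consecutive distinct values in these coordinates, it chooses the cut with the smallest residual sum of squares, breaking ties uniformly at random. A point on a cut goes to the lower side. The leaves partition $\mathbb R^S$ and predict their mean outcome. The positive integers $M$, $s$ and `mtry` $\le S$ are arbitrary but fixed.

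For Step 1, call a partition into $k$ nonempty clusters a *stable k-means partition* if no move of the following kind lowers the within-cluster sum of squares by more than $n^{-3}$:

> Merge two clusters, and detach one point from a third, non-singleton cluster to form a new cluster.

Every global k-means optimum is stable. For covariates in the unit cube, at most $Sn^4$ such moves turn any starting partition into a stable one.

## 3 Theory

### 3.1 Notation

The observations $(\mathbf x_i,Y_i)\in\mathbb R^S\times\mathbb R$ are i.i.d. Write $P$ for the covariate law, $f(x)=\mathbb E[Y\mid\mathbf x=x]$ and $\varepsilon_i=Y_i-f(\mathbf x_i)$. Cluster $b$ has $n_b$ points, and $x^{(j)}$ is the $j$th coordinate of $x$. Put
$$h=n^{-1/S},\qquad r=S+s .$$

The Euclidean norm is $|\cdot|$. The norms $\|\cdot\|_P$, $\|\cdot\|_n$ and $\|\cdot\|$ are the $L^2$ norms for $P$, the empirical covariate law, and Lebesgue measure on $[0,1]^S$. We set $\mathrm{MSE}(\hat Y)=\mathbb E\|\hat Y-f\|_P^2$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a>0$.

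For $A\subseteq[S]=\{1,\dots,S\}$, let $\partial_A$ differentiate once in each coordinate of $A$. For smooth $g$ on $[0,1]^S$, define
$$\|g\|_{\rm mix}=\max_{A\subseteq[S]}\|\partial_Ag\|_\infty .$$
Let $\mathcal M(H)$ be the uniform closure of $\{g:\|g\|_{\rm mix}\le H\}$. This class allows interactions of every order.

#### 3.1.1 Modeling Assumptions

**Assumption A.** $P$ has a bounded density on $\mathbb R^S$, and $\mathbb EY^2<\infty$. For $P$-almost every $x$, the conditional law of $Y$ has a density that is at least some $\kappa(x)>0$ on $[-1,1]$.

This covers Gaussian mixtures and disjoint uniform clusters, with Gaussian noise and any $f\in L^2(P)$. For rates we use a quantitative version.

**Assumption B.** For some $\kappa>0$:

- $P$ is supported on $[0,1]^S$, with density between $\kappa$ and $1/\kappa$;
- $|f|\le1/\kappa$ and $\mathbb E[e^{\kappa\varepsilon^2}\mid\mathbf x]\le2$;
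- the conditional law of $Y$ has a density that is at least $\kappa$ on $[-1,1]$.

A clustering rule may use the covariates and independent randomness. We call it *regular* if there are constants $0<\ell\le1\le L$ such that, w.o.p.,

- **(R1)** every cluster has diameter at most $Lh$;
- **(R2)** no two clusters have a union with at most $r$ points and diameter at most $\ell h$.

### 3.2 Asymptotic Analysis

We begin with a supporting result, which lets both theorems apply to k-means.

**Lemma 3.1.** *Suppose $P$ has a bounded density and $n/m\le k\le n/2$ for a fixed $m$. Then any rule that returns a stable k-means partition is regular.*

The source's cluster sizes of 35–40 correspond to $k\approx n/40$.

**Theorem 3.2 (Consistency).** *Suppose Assumption A holds and the clustering is regular. If $\lambda/n^{3/2}\to\infty$ and $\lambda/n^2\to0$, then*
$$\|\hat Y_{\rm CCWF}-f\|_P\to0\quad\text{in probability}.$$

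No continuity, additivity or impurity condition is placed on $f$. The covariates need not have any true clusters.

**Theorem 3.3 (Oracle inequality).** *Suppose Assumption B holds and the clustering is regular. Fix $\delta\in(0,2)$. For all $n\ge n_0$, all $\lambda\in[n^\delta,n^2]$ and all smooth $g$ on $[0,1]^S$,*
$$\mathrm{MSE}(\hat Y_{\rm CCWF})\le C\left\{\|f-g\|^2+\frac{\lambda}{n^2}\|g\|_{\rm mix}^2+(1+\|g\|_\infty^2)\frac{(\log n)^{S-1}}{\sqrt\lambda}\right\}.$$
*Here $C$ and $n_0$ depend only on $S,s,M,\kappa,\delta$ and the constants in the definition of regularity.*

For stable k-means under Assumption B, the regularity constants depend only on $S,s,m,\kappa$. The following rates are therefore uniform over the stated classes.

**Corollary 3.4 (Minimax rates).** *Suppose Assumption B holds, and use a stable k-means partition with $n/m\le k\le n/2$.*

*(a) If $f\in\mathcal M(H)$ and $\lambda\asymp n^{4/3}(\log n)^{2(S-1)/3}$, then*
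$$\mathrm{MSE}(\hat Y_{\rm CCWF})=O\big(n^{-2/3}(\log n)^{2(S-1)/3}\big).$$
*For uniform covariates and Gaussian noise, no estimator has a smaller order of worst-case risk over $\mathcal M(H)$.*

*(b) Suppose $f(x)=\sum_{|A|=q}f_A(x^{(A)})$, where $1\le q\le S$ and each $f_A$ lies in a fixed Hölder ball of order $\beta\in(0,q]$. Put $\eta_n=\{(\log n)^{S-1}/n\}^{1/(2\beta+q)}$. If $\lambda\asymp n^2\eta_n^{2q}$, then*
$$\mathrm{MSE}(\hat Y_{\rm CCWF})=O\Big(\{(\log n)^{S-1}/n\}^{2\beta/(2\beta+q)}\Big).$$

*(c) Truncate the predictions at a known bound on $|f|$. Choose $\lambda\in\{1,2,4,\dots\}\cap[1,n^2]$ by squared error on an independent sample of size $n$. This one procedure attains all the rates in (a) and (b).*

The rate in (b) is minimax up to the logarithm (Stone, 1982). The case $q=1$ covers additive models. The case $q=S$ covers all Hölder functions of smoothness at most $S$.

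These results can be combined with known lower bounds for merged forests. Take uniform covariates and Gaussian noise.

- For $S=1$ and continuous $f$, Breiman's merged forest with fixed node size is inconsistent, whatever its number of trees (Chetverikov et al., 2026, Theorem 2.1).
- For $S\ge2$ and nonconstant linear $f$, the merged forest with uniformly random splits studied by Mahler (2026, Theorem 4) has MSE at least $n^{-a}$, up to logarithms, at every leaf size. Here $a<2/3$, and $a\approx0.17$ when $S=10$.

In both cases, the RMSE ratio of a suitably penalized CCWF to the merged forest tends to zero.

## 4 Ablation Analysis

### 4.1 Role of the Partition

Some condition on the partition is needed. Take one uniform covariate. Make the points in $(0.4,0.6)$ singletons, and group the points on each side of this interval into clusters of about ten. No tree then cuts inside $(0.4,0.6)$. Every stack is constant there, so it cannot consistently estimate $f(x)=x$. Regularity rules out such gaps without requiring recovery of any true clusters.

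### 4.2 Role of the Weights

Equal weighting fails, as it does in Table 1 of Ramchandran et al. (2021).

**Proposition 4.1.** *In the setting of Corollary 3.4, let $f$ be continuous and let the noise be $N(0,\sigma^2)$, independent of the covariates. Then*
$$\liminf_{n\to\infty}\mathrm{MSE}\Big(\frac1k\sum_b\hat Y_b\Big)\ge\operatorname{Var}f(\mathbf x).$$

Thus the forests that attain minimax rates when stacked are asymptotically no better than a constant when averaged.

### 4.3 Role of the Noise

The condition on the outcome density cannot simply be dropped. Let $P$ give equal mass to two cubes at positive distance, with $Y=0$ on one and $Y=1$ on the other. Under (R1), every forest is constant for large $n$, so every stack has squared error at least $1/4$.

The condition can always be enforced by adding independent Gaussian noise to the training outcomes, which leaves $f$ unchanged. With this modification, our results also cover binary and noiseless outcomes.

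## 5 Conclusions

Under the stated conditions, clustering and stacking turn forests trained on a few observations each into a consistent estimator with minimax rates. The individual forests need not be accurate. They supply step functions, and the stacking layer does the estimation.

Our analysis has four main limitations.

1. The constants are very large, because the proof constructs good weights from a small positive fraction of the forests. The theorems establish rates and do not predict the size of finite-sample gains.
2. The dimension and the number of trees per forest are fixed, and the average cluster size is bounded.
3. We do not cover arbitrary fixed points of Lloyd's algorithm, or cross-validation of $\lambda$ within the training sample.
4. We prove no lower bound for Breiman's merged forest when $S\ge2$.

## Appendix A Proofs for the Theoretical Analysis

Throughout, $n$ is sufficiently large, and the positive constants $c,C$ may change between lines. Let $\mathcal X$ be the $\sigma$-field generated by the covariates, the partition and the independent auxiliary marks introduced in Section A.5. Given $\mathcal X$, the outcomes and forests of different clusters are independent.

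### A.1 Preliminaries

**Forests as sums of steps.** Define the orthant indicators
$$e_{A,t}(x)=\prod_{j\in A}\mathbf 1\{x^{(j)}>t^{(j)}\},\qquad e_{\emptyset,t}=1 .$$
Let $\mathcal O_b$ contain those $e_{A,t}$ for which each $t^{(j)}$, $j\in A$, is the midpoint of the $j$th coordinates of two points in cluster $b$. Then $|\mathcal O_b|\le n_b^{2S}$. A tree has at most $n_b$ leaves, and each leaf indicator is a signed sum of at most $2^S$ members of $\mathcal O_b$. Hence
$$\hat Y_b=\sum_{e\in\mathcal O_b}\alpha_{b,e}\,e,\qquad\sum_e|\alpha_{b,e}|\le a_b:=2^Sn_b\max_{i\in b}|Y_i|. \tag{1}$$

Let $N_i$ count the sample points within $Lh$ of $\mathbf x_i$. Given $(\mathbf x_i,Y_i)$, the variable $N_i-1$ is binomial with bounded mean. Each of its conditional moments is therefore bounded, and $\max_iN_i\le(\log n)^2$ w.o.p. Under (R1), $n_b\le N_i$ for $i\in b$.

**Disjoint occurrences** (Erdős and Tetali, 1990). Suppose each event $E_I$ depends only on $(\mathbf x_i)_{i\in I}$, and let $\mu=\sum_I\mathbb P(E_I)$. Independence and a union bound give
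$$\mathbb P(E_I\text{ occurs for }N\text{ pairwise disjoint sets }I)\le\mu^N/N!\le(e\mu/N)^N. \tag{2}$$

**Matrix concentration.** Let $W$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. For $\eta>0$, with probability at least $1-2De^{-\eta/(10R)}$,
$$\tfrac12\mathbb EW-\eta I\preceq W\preceq\tfrac32\mathbb EW+\eta I. \tag{3}$$
To see this, add deterministic summands of norm at most $R$ that total $\eta I$, and conjugate by $(\mathbb EW+\eta I)^{-1/2}$. The new sum has mean $I$ and summands of norm at most $R/\eta$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) puts its spectrum in $[1/2,3/2]$ with the stated probability.

**Haar approximation.** For nonempty $A$, put $d_A(x,t)=\prod_{j\in A}|x^{(j)}-t^{(j)}|$. Integrating one coordinate at a time gives
$$\operatorname{vol}\{x\in[0,1]^S:d_A(x,t)\le u\}\le Cu(\log n)^{S-1},\qquad u\ge1/n,\quad t\in[-1,2]^S. \tag{4}$$

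We use standard hyperbolic cross spaces (Dũng et al., 2018). On an interval, let $E_l$ average over the $2^l$ dyadic subintervals. Put $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$. On a closed box $B\subseteq[0,1]^S$ of volume at least $1/2$, define the orthogonal projection
$$Q_J=\sum_{l_1+\dots+l_S\le J}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_S}.$$
Write $V_J$ for its range and $K_J$ for its integral kernel.

**Lemma A.1.** *Let $0\le J\le\log_2n$. Then $\dim V_J$ and $\sup_t\int_BK_J(t,t')^2dt'$ are at most $C2^J(\log n)^{S-1}$.*

*Let $e$ be a product over $j\in A$ of indicators of half-lines with endpoints $t^{(j)}\in[0,1]$. If $A$ is empty, then $Q_Je=e$. Otherwise,*
$$\int_B(e-Q_Je)^2\le C2^{-J}(\log n)^{S-1}, \tag{5}$$
$$|(e-Q_Je)(x)|\le C(\log n)^S\,\mathbf 1\{d_A(x,t)\le2^{S-J}\}\quad\text{for all }x\in B. \tag{6}$$

*Proof.* The term with index $l$ has rank at most $2^{l_1+\dots+l_S}$, and at most $(i+1)^{S-1}$ indices have sum $i$. The squares of the orthonormal Haar functions with a given index sum to a constant. Hence $\int_BK_J(t,t')^2dt'=\dim V_J/\operatorname{vol}(B)$, which proves the first claim.

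Applied to a half-line indicator, $\Delta_l$ gives a function bounded by one and supported within $2^{1-l}$ of the endpoint. Orthogonality bounds the left side of (5) by $C\sum_{i>J}(i+1)^{S-1}2^{-i}$, which proves (5).

We also have $|e-Q_Je|\le1+(J+1)^S$. If $d_A(x,t)>0$, the Haar expansion at $x$ is a finite sum equal to $e(x)$. A nonzero term with index sum greater than $J$ forces $d_A(x,t)\le2^{S-J}$. This proves (6). ∎

### A.2 Proof of Lemma 3.1

Merging clusters $a,b$ with centroids $c_a,c_b$ raises the objective by $n_an_b|c_a-c_b|^2/(n_a+n_b)$. Detaching a point lowers it by at least the squared distance from that point to its centroid.

**(R1).** Choose a fixed cube whose complement has $P$-measure at most $1/(8m)$. W.o.p. at most $k/4$ points lie outside it. At most $k/2$ clusters have more than $2m$ points. Thus at least $k/4$ clusters lie inside the cube and have at most $2m$ points.

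After any one cluster is excluded, the pigeonhole principle gives two of these clusters whose centroids are within $Ch$. Merging them costs at most $Ch^2$. By stability, every point has squared distance at most $Ch^2+n^{-3}$ from its centroid. Since $h^2\ge n^{-2}$, (R1) follows.

**(R2).** Choose $c_0>0$ so small that the expected number of pairs within $2c_0h$ is at most $n/100$. By (2), w.o.p. a maximal disjoint family of such pairs has fewer than $n/5$ members. More than $3n/5>k$ points remain, pairwise more than $2c_0h$ apart. Two of them share a cluster. That cluster has diameter greater than $2c_0h$ and contains a point farther than $c_0h$ from its centroid.

Choose $\ell\le1$ with $r\ell^2\le c_0^2/2$. Two clusters violating (R2) would both differ from the cluster just found. Merging them and detaching that point would lower the objective by at least $c_0^2h^2/2>n^{-3}$. This contradicts stability. ∎

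### A.3 Clusters That Supply Steps

Call an ordered tuple $(z_0,\dots,z_{r-1})$ of sample points a *probe* if:

- its diameter is at most $\ell h$;
- it is more than $Lh$ from every other sample point;
- for each $j\in[S]$, the points $z_j$ and $z_0$ are, respectively, either the smallest and second smallest of the tuple in coordinate $j$, or the largest and second largest.

Its *knot* is the point $t$ with $t^{(j)}=(z_j^{(j)}+z_0^{(j)})/2$.

This definition does not refer to the partition. Under (R1), however, a probe is a union of clusters, and under (R2) it is exactly one cluster. Probes with different point sets are more than $Lh$ apart, so any ball of radius $Ch$ meets a bounded number of them.

**Lemma A.2.** *Suppose cluster $b$ is a probe with knot $t$, and its outcomes have conditional densities at least $\kappa$ on $[-1,1]$. For every $v\in\mathbb R^{2^S}$ there is a weight $w_b$, depending measurably on $v$, $\mathcal X$ and the outcomes and randomization of cluster $b$, such that*
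$$0\le w_b\le C|v|,\qquad\mathbb E[w_b\hat Y_b\mid\mathcal X]=\sum_Av_Ae_{A,t}.$$
*Moreover, $w_b\hat Y_b$ always has the form $\sum_Av'_Ae_{A,t}$ with $|v'|\le C|v|$.*

*Proof.* Fix a permutation $\pi$ of $[S]$. Consider the tree whose $l$th split cuts the node containing $z_0$ in coordinate $\pi(l)$, at $t^{(\pi(l))}$. This midpoint cut removes exactly $z_{\pi(l)}$. After $S$ cuts, $s$ points remain and the tree stops. Let $\Phi_\pi(y)$ be its prediction function for the outcome vector $y\in\mathbb R^r$. The map $\Phi_\pi$ is linear, with values in the span of the $e_{A,t}$.

We first show that CART can choose this tree. Set $y_{\pi(l)}=\eta^l$ and set the other outcomes to zero. At step $l$, the outcomes in the node, divided by $\eta^l$, tend to $(1,0,\dots,0)$ as $\eta\to0$. For that vector, isolating the first point is the only bipartition with zero residual sum of squares. For small $\eta$, all the prescribed bipartitions are therefore strictly optimal. They remain so on a small ball $U\subset[-1,1]^r$ with $U\cap(-U)=\emptyset$. They are also strictly optimal on $-U$.

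Let $E$ be the event that all $M$ bootstrap samples contain each point once and all $M$ trees make the prescribed cuts. At each step, the required coordinate is drawn with probability at least $1/S$. It then wins a tie among at most $S$ cuts with probability at least $1/S$. Thus, for $y\in U\cup(-U)$,
$$\mathbb P(E\mid y,\mathcal X)\ge(r!\,r^{-r}S^{-2S})^M .$$

For a target $y^*\in\{-1,0,1\}^r$, let $\psi(y)=y^\top(\int_Uzz^\top dz)^{-1}y^*$. Since $\psi$ is odd,
$$\int_{U\cup(-U)}\psi(y)_+\,y\,dy=\int_U\psi(y)\,y\,dy=y^* .$$
Let $p_b$ be the conditional density of the cluster's outcome vector. The weight
$$\frac{\psi(y)_+\,\mathbf 1\{y\in U\cup(-U)\}\,\mathbf 1_E}{p_b(y)\,\mathbb P(E\mid y,\mathcal X)}$$
is nonnegative and bounded. Its product with $\hat Y_b$ has conditional mean $\Phi_\pi(y^*)$.

Let $\chi_j$ indicate the side of the cut at $t^{(j)}$ that contains $z_0$. Given $A$, choose $\pi$ to list $A$ first. Take $y^*$ to be plus or minus the indicator of the points remaining after $|A|$ cuts. Then $\Phi_\pi(y^*)=\pm\prod_{j\in A}\chi_j$.

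Each $e_{A,t}$ is a combination of these products with coefficients in $\{-1,0,1\}$. A nonnegative combination of the weights above therefore has the required mean. Whenever this weight is nonzero, $\hat Y_b=\Phi_\pi(y)$ for some $\pi$ and some $y\in[-1,1]^r$. This gives the last claim. ∎

### A.4 Proof of Theorem 3.2

Write $e_t=e_{[S],t}$, and let $p$ be the density of $P$.

**(i) The functions $e_t$, $t\in\operatorname{supp}P$, have dense span in $L^2(P)$.** Suppose $u\in L^2(P)$ is orthogonal to all of them. Put $\Omega=\{p>0\}\cap\operatorname{supp}P$. By inclusion–exclusion, $\int_Bup=0$ for every box $B$ whose vertices lie in $\Omega$.

Let $x\in\Omega$ be a density point of $\Omega$ and a Lebesgue point of $up$. Form a box by drawing its lower and upper endpoints independently and uniformly from $x^{(j)}-[\eta,2\eta]$ and $x^{(j)}+[\eta,2\eta]$. As $\eta\to0$, each vertex lies in $\Omega$ with probability tending to one. So boxes of bounded aspect ratio, with all vertices in $\Omega$, shrink to $x$. Lebesgue differentiation gives $u(x)p(x)=0$. Hence $u=0$ in $L^2(P)$.

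**(ii) Small nonnegative weights approximate $f$.** Fix $t\in\operatorname{supp}P$ and $\eta>0$. For some $\kappa_0>0$, the set
$$\Gamma=\{x:|x-t|_\infty<\eta,\ p(x)\ge\kappa_0,\ \kappa(x)\ge\kappa_0\}$$
has positive volume. Let $N$ count the $r$-point subsets of the sample in $\Gamma$ that form a probe in some order.

There is a bounded nonempty open set $\mathcal U$ of vectors $(u_1,\dots,u_{r-1})$ for which $(z,z+hu_1,\dots,z+hu_{r-1})$ meets the diameter and ordering conditions. Given such a tuple, the isolation condition has probability at least $(1-C/n)^n$. Therefore
$$\mathbb EN\ge c\binom nrh^{S(r-1)}\int_{\mathcal U}\int\mathbf 1_\Gamma(z)\prod_{i=1}^{r-1}\mathbf 1_\Gamma(z+hu_i)\,dz\,du .$$
By continuity of translations in $L^1$, the double integral tends to $\operatorname{vol}(\mathcal U)\operatorname{vol}(\Gamma)$. Thus $\mathbb EN\ge cn$. Moving one point changes $N$ by a bounded amount, so the Efron–Stein inequality gives $\operatorname{Var}N=O(n)$. Hence $N\ge cn/2$ with probability tending to one.

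On this event and (R1)–(R2), apply Lemma A.2 to each probe, with target $\pm e_{t_b}/N$, where $t_b$ is its knot. Give all other clusters weight zero. Then $|w|^2\le C/n$, and $F_w$ has conditional variance $O(1/n)$ in $L^2(P)$. The squared distance from its conditional mean to $\pm e_t$ is at most
$$\sum_jP(|\mathbf x^{(j)}-t^{(j)}|\le\eta),$$
which tends to zero with $\eta$.

Now add finitely many such weight vectors and use (i). For each $\epsilon>0$, we obtain $w^*\ge0$ such that, with probability tending to one,
$$\|F_{w^*}-f\|_P\le\epsilon,\qquad|w^*|^2\le C_\epsilon/n. \tag{7}$$

**(iii) Stacking does as well.** Write $\mathbb P_n-\mathbb P$ for the centered empirical measure of the pairs $(\mathbf x_i,Y_i)$. Orthant indicators form a VC class closed under products. For a VC-type class with a square-integrable envelope, the uniform deviation is $O_{\mathbb P}(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). We apply this to $\{e\}$ and $\{Ye\}$. With $\nu(w)=\sum_bw_ba_b$, equation (1) gives, uniformly over $w\ge0$,
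$$|(\mathbb P_n-\mathbb P)(F_w^2-2YF_w)|\le\{\nu(w)^2+\nu(w)\}\,O_{\mathbb P}(n^{-1/2}). \tag{8}$$

Under (R1), $\sum_ba_b^2\le4^S\sum_iN_i^2Y_i^2=O_{\mathbb P}(n)$. Comparison with $w=0$ gives $|\hat w|^2\le\sum_iY_i^2/\lambda$. Thus $\nu(\hat w)=O_{\mathbb P}(n/\sqrt\lambda)$ and $\nu(w^*)=O_{\mathbb P}(1)$. Since $\lambda/n^{3/2}\to\infty$, the bound (8) is $o_{\mathbb P}(1)$ at both vectors. Optimality of $\hat w$ now yields
$$\|F_{\hat w}-f\|_P^2\le\|F_{w^*}-f\|_P^2+\lambda|w^*|^2/n+o_{\mathbb P}(1).$$
By (7) and $\lambda/n^2\to0$, the right side is at most $\epsilon^2+o_{\mathbb P}(1)$. ∎

### A.5 Proof of Theorem 3.3

Set
$$\gamma=\min\Big(\frac\delta5,\frac1{3S}\Big),\quad\tau=\frac\lambda{n^2},\quad J=\Big\lfloor\log_2\frac n{\sqrt\lambda}\Big\rfloor,\quad J'=\lfloor(1-\gamma)\log_2n\rfloor .$$
Then $0\le J\le J'$. On the unit cube, write $V=V_{J'}$ and $Q=Q_{J'}$. Below, $n^{o(1)}$ denotes a constant times a fixed power of $\log n$.

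The proof has seven steps:

- (i) compare empirical and population norms of all stacks;
- (ii) bound the effect of reusing the outcomes;
- (iii) represent $g$ by steps at locations that probes can reach;
- (iv) bound the leverage of one step;
- (v) show that there are enough probes;
- (vi) construct nonnegative weights;
- (vii) combine the bounds.

**(i) Norm comparison.** Since $\dim V\le n^{1-\gamma+o(1)}$, Lemma A.1 and (3) give, w.o.p.,
$$c\|\psi\|\le\|\psi\|_n\le C\|\psi\|\quad\text{for all }\psi\in V. \tag{9}$$

Put $u=2^{S-J'}\asymp n^{\gamma-1}$. We claim that w.o.p., for every $x\in[0,1]^S$ and every nonempty $A$,
$$\begin{aligned}
\#\{i:d_A(x,\mathbf x_i)\le u\}&\le n^{2\gamma},\\
\#\{b:d_A(x,t)\le u\text{ for some }e_{A,t}\in\mathcal O_b\}&\le n^{2\gamma}.
\end{aligned}\tag{10}$$
It suffices to take $x$ in a grid of mesh $1/(Sn)$, with $2u$ in place of $u$.

Under (R1), each cluster in the second count contains a *witness*: a set of $a\le2S$ points, of diameter at most $Lh$, whose midpoints produce $t$. There are boundedly many ways to assign pairs of these points to the coordinates in $A$. Fix one assignment. The differences from the first point range over a set of volume $O(n^{-(a-1)})$. Given these differences, $t$ is a translate of the first point in the coordinates of $A$. By (4), that point ranges over a set of volume at most $un^{o(1)}$.

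The expected number of witnesses in the whole sample is therefore at most $n^{\gamma+o(1)}$. Different clusters have disjoint witnesses, so (2) and a union bound over the grid prove the second line of (10). The first line follows in the same way, using single points.

Suppose also that $\max_iN_i\le(\log n)^2$ and $\max_i|Y_i|\le\log n$, as holds w.o.p. By (1), (4), (6) and (10), the functions $(I-Q)\hat Y_b$ have three properties:

- each is bounded by $n^{o(1)}$;
- each is nonzero on a set of Lebesgue and empirical measure at most $n^{2\gamma-1+o(1)}$;
- at any point, at most $2^Sn^{2\gamma}$ of them are nonzero.

Apply Cauchy–Schwarz pointwise and use $4\gamma<\delta$. For every $w$,
$$\|(I-Q)F_w\|^2+\|(I-Q)F_w\|_n^2\le n^{4\gamma-1+o(1)}|w|^2\le\frac\lambda n|w|^2. \tag{11}$$

**(ii) Reuse of the outcomes.** We project onto the coarser space $V_J$, a device also used by Mahler (2026). Let $\Pi$ be the orthogonal projection onto $V_J$ in the empirical inner product. For any orthant indicator $e$ with corner in the cube, (5), (6), (9) and (10) give
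$$\|(I-\Pi)e\|_n^2\le2\|(Q-Q_J)e\|_n^2+2\|(I-Q)e\|_n^2\le C2^{-J}(\log n)^{S-1}. \tag{12}$$
Here we used $n^{2\gamma-1+o(1)}\le n^{\delta/2-1}\le2^{-J}$.

Define
$$\Xi=\|\Pi\varepsilon\|_n^2+\frac n\lambda\sum_b\langle\varepsilon,(I-\Pi)\hat Y_b\rangle_n^2 .$$
The first term has conditional mean at most $C\dim V_J/n$. For the second, (1) gives
$$\langle\varepsilon,(I-\Pi)\hat Y_b\rangle_n^2\le4^Sn_b^2\sum_{i\in b}\sum_{e\in\mathcal O_b}Y_i^2\langle\varepsilon,(I-\Pi)e\rangle_n^2 .$$
The functions $(I-\Pi)e$ are $\mathcal X$-measurable. For any such function $\psi$, independence gives $\mathbb E[\langle\varepsilon,\psi\rangle_n^4\mid\mathcal X]\le C\|\psi\|_n^4/n^2$. By Cauchy–Schwarz and (12), the last display has conditional mean at most $Cn_b^{2S+3}2^{-J}(\log n)^{S-1}/n$. Thus, on (R1), (9) and (10),
$$\mathbb E[\Xi\mid\mathcal X]\le C\frac{(\log n)^{S-1}}{\sqrt\lambda}\cdot\frac1n\sum_iN_i^{2S+2}. \tag{13}$$
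The last factor has bounded expectation.

Put $\mathcal R_n(w)=\|F_w-f\|_n^2+\lambda|w|^2/n$. For every $v\in\mathbb R^k$, splitting $F_v$ by $\Pi$ gives
$$\langle\varepsilon,F_v\rangle_n\le\sqrt\Xi\,\big(\|F_v\|_n^2+\lambda|v|^2/n\big)^{1/2}.$$
Optimality of $\hat w$ and the triangle inequality imply, for every $w\ge0$,
$$\mathcal R_n(\hat w)-\mathcal R_n(w)\le2\langle\varepsilon,F_{\hat w-w}\rangle_n\le2\sqrt\Xi\,\big(\sqrt{\mathcal R_n(\hat w)}+\sqrt{\mathcal R_n(w)}\big).$$
Consequently
$$\mathcal R_n(\hat w)\le2\mathcal R_n(w)+8\Xi\quad\text{for all }w\ge0. \tag{14}$$
In particular, the comparison weights may depend on the outcomes.

**(iii) Representing $g$.** Midpoints are scarce near the boundary, and we record this with a weight. For $a\in(0,1)$, let $\rho_1(a)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $h\rho_1(a)\le\min(a,1-a)$. Define
$$\rho(t)=\prod_j\rho_1(t^{(j)}),\qquad\rho_0=n^{2\gamma}/\sqrt\lambda,\qquad G=\{t\in(0,1)^S:\rho(t)\ge\rho_0\}.$$
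Then $1/n\le\rho_0<1$. For $i\ge1$, the set $\{\rho_1=2^{-i}\}$ has length $2h2^{-i}$. Hence
$$\int_G\rho^{-1}\le(1+Ch\log n)^S\le C. \tag{15}$$

If $t\notin G$, a nonempty set of its coordinates lies within $h$ of the boundary. Their distances to the boundary, each divided by $h$, have product at most $2^S\rho_0$. Rescaling (4) gives $\operatorname{vol}([0,1]^S\setminus G)\le h\rho_0n^{o(1)}$.

For $t\in[0,1]^A$, let $\tilde t$ complete $t$ by setting the other coordinates to $1/2$. The fundamental theorem of calculus gives
$$g(x)=\sum_A\int_{[0,1]^A}\partial_Ag(\tilde t)\prod_{j\in A}\big(\mathbf 1\{x^{(j)}>t^{(j)}\}-\mathbf 1\{1/2>t^{(j)}\}\big)\,dt .$$
Define $g_G$ by restricting each integral to $\tilde t\in G$. Only values $t^{(j)}$ between $1/2$ and $x^{(j)}$ contribute, so $g_G=g$ on $G$.

Each restricted domain is a union of $O((\log n)^S)$ boxes with disjoint interiors. The integral of $\partial_Ag$ over a box is a signed sum of $2^{|A|}$ values of $g$. Thus $\|g_G\|_\infty\le n^{o(1)}\|g\|_\infty$. Since $2\gamma<1/S$,
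$$\|g-g_G\|^2\le h\rho_0n^{o(1)}\|g\|_\infty^2\le C\|g\|_\infty^2/\sqrt\lambda. \tag{16}$$

Now expand the products, and average each unused coordinate over $[h,1-h]$, where $\rho_1=1$. This gives
$$g_G=\sum_A\int_G\phi_A(t)\,e_{A,t}\,dt,\qquad|\phi_A|\le C\|g\|_{\rm mix}. \tag{17}$$
By (4) and (6), it follows that
$$\|(I-Q)g_G\|^2\le u^2n^{o(1)}\|g\|_{\rm mix}^2\le C\tau\|g\|_{\rm mix}^2. \tag{18}$$

**(iv) Leverage.** This step uses the ridge leverage viewpoint of Bach (2017). Write $\bar e_{A,t}=Qe_{A,t}$. On $V$, with the Lebesgue inner product, define
$$\Sigma=\tau I+\sum_A\int_G\rho(t)\,\bar e_{A,t}\otimes\bar e_{A,t}\,dt,\qquad\|\theta\|_*^2=\langle\theta,\Sigma^{-1}\theta\rangle .$$
Since $\Sigma\preceq(1+2^S)I$, we have $\|\theta\|\le C\|\theta\|_*$.

Suppose $\theta=\sum_A\int_G\varphi_A(t)\bar e_{A,t}\,dt+\zeta$ with $\zeta\in V$. Applying Cauchy–Schwarz to $\langle\theta,\Sigma^{-1}\theta\rangle$ gives
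$$\|\theta\|_*^2\le\sum_A\int_G\varphi_A^2/\rho+\|\zeta\|^2/\tau. \tag{19}$$
In particular, (15) and (17) give $\|Qg_G\|_*\le C\|g\|_{\rm mix}$.

Fix $t\in G$. Let $B=\prod_j[d_j,1-d_j]$, where $d_j=\min(t^{(j)},1-t^{(j)},h)$. This box contains $t$, lies in $G$ and has volume at least $1/2$. For each $x$, apply Lemma A.1 on $B$ to the function $t'\mapsto e_{A,t'}(x)$. Together with (4), this yields
$$e_{A,t}=\int_BK_J(t,t')\,e_{A,t'}\,dt'+\zeta,\qquad\|\zeta\|^2\le2^{-J}n^{o(1)} .$$
Apply $Q$ and then (19). Since $2^J\asymp\tau^{-1/2}$,
$$\|\bar e_{A,t}\|_*^2\le n^{o(1)}\Big(\frac{2^J}{\rho_0}+\frac{2^{-J}}\tau\Big)\le n^{1-2\gamma+o(1)}\le n^{1-\gamma}\qquad(t\in G). \tag{20}$$

**(v) There are enough probes.** Let $T=\lceil2/\gamma\rceil$. Give each sample point an independent uniform mark in $\{0,\dots,r-1\}\times\{1,\dots,T\}$. Batch $\mathcal B_i$ consists of the probes with knot in $G$ in which each $z_a$ has mark $(a,i)$. The batches are disjoint. We claim that w.o.p., for every $i$,
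$$\hat\Sigma_i:=\tau I+\frac1n\sum_{b\in\mathcal B_i}\sum_A\bar e_{A,t_b}\otimes\bar e_{A,t_b}\succeq c\Sigma. \tag{21}$$

This statement concerns only the marked points. We may prove it for a Poisson process of intensity $nP$, because conditioning on exactly $n$ points multiplies the failure probability by $O(\sqrt n)$.

Put $\epsilon=\ell/(3\sqrt S)$. For a knot with $t^{(j)}\le1/2$, consider the configurations
$$z_j^{(j)}=t^{(j)}-a,\qquad z_0^{(j)}=t^{(j)}+a,\qquad0<a<\epsilon h\rho_1(t^{(j)}),$$
with the $j$th coordinates of the other $r-2$ points in $t^{(j)}+(\epsilon h,2\epsilon h)$. Reflect this construction when $t^{(j)}>1/2$.

These tuples lie in the cube and meet the diameter and ordering conditions. Those with knot in $dt$ have volume $2^S(\epsilon h)^{S(r-1)}\rho(t)\,dt$. Isolation and correct marks have probability bounded below. By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), the knots of each batch have intensity at least $c_1n\rho$ on $G$, for some $c_1\in(0,1]$. Thus $W=\Sigma^{-1/2}(\hat\Sigma_i-\tau I)\Sigma^{-1/2}$ satisfies
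$$\mathbb EW\succeq c_1(I-\tau\Sigma^{-1}).$$

Tile space by cubes of side $h$, and split $W$ according to the tile containing each knot. A tile holds a bounded number of knots, so by (20) its summand has norm at most $Cn^{-\gamma}$. That summand depends only on the process within distance $Ch$ of the tile. We can therefore color the tiles with a fixed number $\chi$ of colors so that summands of one color are independent.

Apply (3) to each color with $\eta=c_1/(4\chi)$. W.o.p.,
$$W+\tau\Sigma^{-1}\succeq\tfrac{c_1}2(I-\tau\Sigma^{-1})-\tfrac{c_1}4I+\tau\Sigma^{-1}\succeq\tfrac{c_1}4I .$$
This is (21).

**(vi) Nonnegative weights.** Let $\mathcal E\in\mathcal X$ be the event on which (R1), (R2), (9), (10), (21) and $\max_iN_i\le(\log n)^2$ all hold. Condition on $\mathcal X$ within $\mathcal E$.

Lemma A.2 produces a desired step function only in expectation. We let each batch correct the random error of the preceding one, adapting the golfing scheme of Gross (2011).

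Start from $\theta_0=Qg_G$. Given $\theta_{i-1}\in V$, put
$$v_{b,A}=\tfrac1n\langle\bar e_{A,t_b},\hat\Sigma_i^{-1}\theta_{i-1}\rangle\quad(b\in\mathcal B_i),\qquad\zeta_i=\tau\hat\Sigma_i^{-1}\theta_{i-1}.$$
Then $\theta_{i-1}=\sum_{b\in\mathcal B_i}\sum_Av_{b,A}\bar e_{A,t_b}+\zeta_i$. By (21),
$$n\sum_{b\in\mathcal B_i}|v_b|^2+\|\zeta_i\|^2/\tau=\langle\theta_{i-1},\hat\Sigma_i^{-1}\theta_{i-1}\rangle\le C\|\theta_{i-1}\|_*^2. \tag{22}$$

Let $w_b^*\ge0$ be the weight that Lemma A.2 assigns to $v_b$. Define
$$\theta_i=\sum_{b\in\mathcal B_i}\Big(\sum_Av_{b,A}\bar e_{A,t_b}-w_b^*Q\hat Y_b\Big).$$
Given $\mathcal X$ and the earlier batches, these summands are independent and centered. Lemma A.2, (20) and (22) give
$$\mathbb E[\|\theta_i\|_*^2\mid\mathcal X,\text{ earlier batches}]\le Cn^{1-\gamma}\sum_{b\in\mathcal B_i}|v_b|^2\le Cn^{-\gamma}\|\theta_{i-1}\|_*^2 .$$
Hence $\mathbb E[\|\theta_i\|_*^2\mid\mathcal X]\le Cn^{-i\gamma}\|g\|_{\rm mix}^2$ for $i\le T$.

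Give weight zero to all clusters outside the batches. Telescoping gives $Q(g_G-F_{w^*})=\theta_T+\sum_i\zeta_i$. Using (22), $w_b^*\le C|v_b|$ and $n^{-T\gamma}\le n^{-2}\le\tau$, we obtain
$$\mathbb E\Big[\|Q(g_G-F_{w^*})\|^2+\frac\lambda n|w^*|^2\,\Big|\,\mathcal X\Big]\le C\tau\|g\|_{\rm mix}^2. \tag{23}$$

**(vii) Conclusion.** Define
$$\mathcal R_Q(w)=\|Q(F_w-f)\|^2+\frac\lambda n|w|^2,\qquad\Delta=\|(I-Q)f\|^2+\|(I-Q)f\|_n^2 .$$
Let $\mathcal E'=\mathcal E\cap\{\max_i|Y_i|\le\log n\}$. On $\mathcal E'$, (9) and (11) imply, for all $w$,
$$\|F_w-f\|^2+\mathcal R_n(w)\le C\{\mathcal R_Q(w)+\Delta\},\qquad\mathcal R_Q(w)\le C\{\mathcal R_n(w)+\Delta\}.$$
Combining these with (14) gives
$$\|F_{\hat w}-f\|_P^2\,\mathbf 1_{\mathcal E'}\le C\{\mathcal R_Q(w^*)+\Xi+\Delta\}\,\mathbf 1_{\mathcal E}.$$

Since the density is bounded, $\mathbb E\Delta\le C\|(I-Q)f\|^2$. By (13), (18) and (23), the right side has expectation at most
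$$C\big\{\|f-g_G\|^2+\tau\|g\|_{\rm mix}^2+(\log n)^{S-1}/\sqrt\lambda\big\}.$$
Equation (16) replaces $g_G$ by $g$.

Finally, $\lambda|\hat w|^2\le\sum_iY_i^2$ always implies $\|F_{\hat w}\|_\infty\le n\max_iY_i^2$. Since $\mathcal E'$ holds w.o.p., Cauchy–Schwarz shows that its complement contributes $O(1/n)$ to the MSE. This is at most $C/\sqrt\lambda$. ∎

### A.6 Proof of Corollary 3.4

**(a)** For the upper bound, apply Theorem 3.3 to smooth functions $g\to f$ with $\|g\|_{\rm mix}\le H$. Call the resulting rate $r_n$.

The lower bound follows from known entropy estimates (Dũng et al., 2018) by the method of Yang and Barron (1999). We give a direct version. For $\nu\in\{1,2,\dots\}^S$ with $\prod_j\nu_j\le N$, put $\psi_\nu(x)=\prod_j\sqrt2\sin(\pi\nu_jx^{(j)})$. There are $D\asymp N(\log N)^{S-1}$ such indices. For independent uniform signs $\omega_\nu$, define
$$\xi=D^{-1/2}\sum_\nu\omega_\nu\psi_\nu,\qquad f_\omega(x)=H\int_{[0,x]}\tanh\xi(t)\,dt .$$
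Then $f_\omega\in\mathcal M(H)$.

Write $\partial^*=(-1)^S\partial_{[S]}$, so that $\|\partial^*\xi\|\le\pi^SN$. Since $\mathbb E\int\xi^2=1$ and $\mathbb E\int\xi^4\le3\cdot4^S$, integration by parts and the Paley–Zygmund inequality give
$$\mathbb E\langle f_\omega,\partial^*\xi\rangle=H\,\mathbb E\int\xi\tanh\xi\ge c_2H .$$

By projection, we may assume that an estimator $\hat f$ lies in the $L^2$ closure of the convex set $\mathcal M(H)$. Integration by parts and Bessel's inequality then show that $(\langle\hat f,\partial^*\psi_\nu\rangle)_\nu$ has length at most $H$. Let $\mathcal I$ be the mutual information between $\omega$ and the sample. The variational formula for relative entropy, with Hoeffding's lemma, gives
$$\mathbb E\langle\hat f,\partial^*\xi\rangle\le H\sqrt{2\mathcal I/D}.$$

Expand $\mathcal I$ by the chain rule. Bound each term using a Gaussian predictive law centered at an estimator built from the preceding observations. This bounds $\mathcal I$ by $1/(2\sigma^2)$ times the sum of those estimators' risks, where $\sigma^2$ is the noise variance. The upper bound just proved therefore gives $\mathcal I\le Cnr_n$.

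Take $N=C'r_n^{-1/2}$, so that $D\ge cC'nr_n$. For large $C'$ we have $\sqrt{2\mathcal I/D}\le c_2/2$. Then $\pi^SN\,\mathbb E\|\hat f-f_\omega\|\ge c_2H/2$, and the worst-case MSE is at least $cr_n$.

**(b)** Extend each $f_A$ to a Hölder function on $\mathbb R^q$. Convolve it, at bandwidth $\eta_n$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,q$ vanish. By Taylor's theorem, the sum $g$ of these convolutions satisfies
$$\|f-g\|_\infty\le C\eta_n^\beta,\qquad\|g\|_\infty\le C,\qquad\|g\|_{\rm mix}\le C\eta_n^{\beta-q}.$$
The last bound holds because each summand depends on only $q$ coordinates. Since $cn^{4\beta/(2\beta+q)}\le\lambda\le n^2$, Theorem 3.3 applies. Each of its three terms is $O(\eta_n^{2\beta})$.

**(c)** Condition on the fitted candidates, and let $u_\lambda$ be the truncated predictor minus $f$. Up to a term free of $\lambda$, the validation loss is $\|u_\lambda\|_P^2-Z_\lambda$, where $\mathbb EZ_\lambda=0$ and $\mathbb EZ_\lambda^2\le C\|u_\lambda\|_P^2/n$. For the selected value $\hat\lambda$ and any candidate $\lambda$,
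$$\tfrac12\|u_{\hat\lambda}\|_P^2\le\|u_\lambda\|_P^2-Z_\lambda+\sum_{\lambda'}\big(Z_{\lambda'}-\tfrac12\|u_{\lambda'}\|_P^2\big)_+ .$$
Since $(z-a/2)_+\le z^2/(2a)$ for $a>0$, the sum has expectation $O(\log n/n)$. Truncation does not increase the error, and the grid contains penalties of the orders required in (a) and (b). ∎

### A.7 Proof of Proposition 4.1

Condition on $\mathcal X$ within (R1). Let $\omega_n\to0$ be the modulus of continuity of $f$ at distance $Lh$. Let $\mu_b$ be the value of $f$ at one point of cluster $b$.

Suppose first that the outcomes in this cluster were i.i.d. $N(\mu_b,\sigma^2)$. Reflection about $\mu_b$ would preserve their law and every CART criterion. The forest would therefore have mean $\mu_b$ at every $x$.

The actual outcome law is within Hellinger distance $C\sqrt{n_b}\,\omega_n$ of this law. Under both laws, $\{\hat Y_b(x)-\mu_b\}^2\le\sum_{i\in b}(Y_i-\mu_b)^2$ has mean at most $Cn_b$. Cauchy–Schwarz gives
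$$\sup_x\big|\mathbb E[\hat Y_b(x)\mid\mathcal X]-\mu_b\big|\le Cn_b\omega_n .$$
Since $n/k\le m$, the conditional mean of the equally weighted ensemble is uniformly within $Cm\omega_n$ of the constant $k^{-1}\sum_b\mu_b$. By Jensen's inequality, its conditional risk is at least $\operatorname{Var}f(\mathbf x)-o(1)$. Condition (R1) holds with probability tending to one, which completes the proof. ∎
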